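\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,times,natbib}
\newcommand{\E}{\mathbb E}
\newcommand{\cH}{\mathcal H}
\newcommand{\cG}{\mathcal G}
\newcommand{\cX}{\mathcal X}
\newcommand{\cB}{\mathcal B}
\newcommand{\cP}{\mathcal P}
\newcommand{\ip}[1]{\langle #1\rangle}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\Ent}{Ent}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\title{The Pareto Regret Frontier for Bandits\\ with Any Class of Experts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A bandit algorithm that competes with a class of experts may be asked for a different worst-case regret against each of them. For adaptive adversaries we determine which requests can be met, up to a factor of $1+\sqrt2$, for every class of experts, every number of arms and every horizon. The answer is a maximal variation of martingales, which plays the role that sequential Rademacher complexity plays under full information. In particular it gives the minimax regret of every policy class, and it shows that the Bayesian regret of Thompson sampling inherits the worst-case guarantees of every algorithm.

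Three explicit results follow. We find the frontier for $N$ experts and $K$ arms up to universal constants, which settles the adversarial question of Lattimore (2015). We find the minimax regret of every class of deterministic two-armed policies up to universal constants. Finally, for every deterministic policy class, we show that the frontier is determined up to logarithmic factors by the minimax regret of its subclasses at shorter horizons.
\end{abstract}

\section{Introduction}

A learner often has reason to trust some actions or policies more than others, and would like a smaller regret when that trust is justified. Under full information this is cheap \citep{HP05,Koo13}. \citet{Lat15} showed that under bandit feedback it is expensive. With $K$ arms and horizon $n$, regret $B$ against one arm forces regret of order $nK/B$ against another. He found the set of achievable regret vectors for stochastic bandits up to constants, and left the adversarial case open.

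The same question for classes of policies is the model selection problem of \citet{FKL20}. \citet{MZ21} showed that a similar price must be paid for certain specially constructed classes. This leaves open what can be achieved for a \emph{given} class, even when all its policies are treated equally.

For full information there is a general theory. Minimax regret is described by sequential Rademacher complexity \citep{RST15}, and non-uniform guarantees are governed by an offset version of it \citep{FRS15}. For binary classes of Littlestone dimension $d\le n$ the minimax regret has order $\sqrt{nd}$ \citep{BPS09,ABD21}. For bandit feedback, the most general tools are the information ratio \citep{RV16,LS19,LG21} and the decision-estimation coefficient \citep{FRSS22}. They identify the exponent of $n$ when the number of decisions is fixed \citep{Lat22}, but their general upper and lower bounds differ by factors that grow with the size of the class. The main contribution of this paper is a characterisation with no such factors.

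There are $K\ge2$ arms and a set $\cH$ of experts, possibly infinite. A piece of \emph{advice} $x$ assigns to each $h\in\cH$ a distribution $x_h$ on the arms. A problem is specified by nonempty sets $\cX_1,\dots,\cX_n$ of permitted advice. In round $t$ the adversary, knowing the past actions, chooses $x_t\in\cX_t$ and rewards $g_t\in[0,1]^K$. The learner sees $x_t$, draws an arm $A_t$ and observes $g_t(A_t)$. The worst-case regret of a strategy $\pi$ against expert $h$ is
\[
R^\pi_h=\sup_{\text{adversaries}}\E\sum_{t=1}^n\big(\ip{x_{t,h},g_t}-g_t(A_t)\big).
\]
This is the adversarial criterion of \citet{Lat15} and \citet{FKL20}. A vector $B\in\mathbb R^{\cH}$ is \emph{achievable} if $R^\pi\le B$ for some $\pi$. In the ordinary bandit, expert $j$ always recommends arm $j$. For a policy class there is one piece of advice for each context. For a class of comparator sequences, each $\cX_t$ is a single point.

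The characterisation uses a control problem with one player. Let $\cP$ be the set of finitely supported distributions on $\cH$. A \emph{signal} for $\rho\in\cP$ is a function $s:\cH\to[-1,1]$ with $\sum_h\rho_hs_h=0$, so that the pointwise products $\rho(1\pm s)$ lie in $\cP$. Starting from $\rho$, the following steps are repeated for $t=1,\dots,n$.
\begin{enumerate}
\item The controller may \emph{split} $\rho$, replacing it by a finitely-valued random element of $\cP$ with mean $\rho$.
\item It chooses $x\in\cX_t$ and signals $s^1,\dots,s^K$, and collects the \emph{gain}
\[
\Gamma=\sum_{a=1}^K\delta_a,\qquad \delta_a=\sum_h\rho_h\,x_h(a)\,s^a_h .
\]
\item An arm $A$ is drawn with probabilities $p_a=\sum_h\rho_hx_h(a)$, together with an independent fair sign $\xi$. Then $\rho$ becomes $\rho(1+\xi s^A)$.
\end{enumerate}
Let $W_n(\rho)$ be the supremum of the expected total gain, and put
\[
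\cB=\big\{B\in\mathbb R^\cH:\ \ip{\rho,B}\ge W_n(\rho)\text{ for all }\rho\in\cP\big\},\qquad \kappa=1+\sqrt2 .
\]

\begin{center}
\fbox{\begin{minipage}{0.92\textwidth}
\begin{theorem}\label{thm:main}
For all $n$, $K$, $\cH$ and $\cX_1,\dots,\cX_n$:

\smallskip
{\bf Lower bound:} every strategy $\pi$ satisfies $\kappa R^\pi\in\cB$.

\smallskip
{\bf Upper bound:} every $B\in\cB$ is achievable.
\end{theorem}
\end{minipage}}
\end{center}

No choice of exploration appears in $W_n$. Arms are drawn by probability matching, as in Thompson sampling, and the lower bound says that no other rule improves on this by more than a constant factor. The proof has the adversary charge the learner for any exploration beyond probability matching.

The upper bound follows the established route from Bayesian to minimax regret \citep{BDKP15,LS19}. Splitting and maximal variation come from repeated games with incomplete information \citep{AM95,MZ77}. Under full information, the minimax role of probability matching was pointed out by \citet{GPS16}. The new ingredient is the lower bound under bandit feedback.

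\section{Preliminaries}

Adversaries are deterministic functions of the past actions, or finite mixtures of these. Mixing does not change $R^\pi_h$. The controller may use the whole past and additional finitely-valued randomness. We write $C$ for universal constants.

A problem is \emph{homogeneous} if $\cX_t$ does not depend on $t$. In that case $V_m(\cG)$ denotes the minimax regret $\inf_\pi\sup_{h\in\cG}R^\pi_h$ of a subclass $\cG$ at horizon $m$, and $w_m(\cG)$ denotes the supremum of $W_m(\rho)$ over $\rho$ supported on $\cG$. Theorem~\ref{thm:main} gives
\begin{equation}\label{eq:minimax}
V_m(\cG)\le w_m(\cG)\le\kappa V_m(\cG).
\end{equation}

For a concave function $F$ on $\cP$ define the nonnegative quantities
\[
\gap_F(\rho,s)=F(\rho)-\tfrac12F(\rho(1+s))-\tfrac12F(\rho(1-s)),\qquad
I_F=\sum_ap_a\gap_F(\rho,s^a).
\]
Both $\Gamma$ and $I_F$ are functions of $(\rho,x,s^1,\dots,s^K)$. Changing the sign of $s^a$ does not affect the dynamics, so we may assume $0\le\delta_a\le p_a$ whenever convenient.

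Let $W^t$ be the value of the control problem over rounds $t,\dots,n$, with $W^{n+1}=0$. By backward induction, $W^t$ is the smallest concave function such that
\begin{equation}\label{eq:dp}
W^t(\rho)\ge\Gamma+W^{t+1}(\rho)-I_{W^{t+1}}
\end{equation}
for all $\rho$, all $x\in\cX_t$ and all signals.

\begin{lemma}\label{lem:potential}
(a) If $F\ge0$ is concave, then every run started at $\rho$ has $\E\sum_tI_F\le F(\rho)$.

(b) In a homogeneous problem, for each $m\ge1$ there is a concave $G$ with $0\le G\le w_m(\cH)$ such that $\Gamma\le I_G+w_m(\cH)/m$ always holds.
\end{lemma}

\begin{proof}
Splitting does not increase $\E F$, and step 3 lowers it by $\E I_F$. This proves (a). For (b) take $G=\frac1m\sum_{i=0}^{m-1}W_i$ and sum the inequalities $W_{i+1}\ge\Gamma+W_i-I_{W_i}$.
\end{proof}

\begin{lemma}\label{lem:garble}
Let $H\sim\rho$ and let $g\in[0,1]$ be a finitely-valued random variable. Then $s_h=\E[g\mid H=h]-\E g$ is a signal. If $\rho^g$ is the law of $H$ given $g$ and $F$ is concave, then $F(\rho)-\E F(\rho^g)\ge\gap_F(\rho,s)$.
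\end{lemma}

\begin{proof}
Given $g$ and $H$, draw a sign $\xi$ with mean $g-\E g$. It is fair, and $\E[\rho^g\mid\xi]=\rho(1+\xi s)$. Apply Jensen's inequality.
\end{proof}

\section{Understanding the Frontier}

This section states the consequences of Theorem~\ref{thm:main}. The lower bounds are proved in Section~\ref{sec:lower} and the upper bounds in Section~\ref{sec:upper}.

\subsection*{Thompson Sampling and Potentials}

A \emph{Bayesian environment} is a finitely supported law for a pair consisting of a target expert $H$ and a deterministic adversary. Thompson sampling draws an expert from the posterior of $H$ given the history and $x_t$, and follows its advice.

\begin{corollary}\label{cor:ts}
If $B$ is achievable, then in every Bayesian environment the expected regret of Thompson sampling against $H$ is at most $\kappa\,\E B_H$.
\end{corollary}

\citet{ZL19} transferred the guarantees of mirror descent to a form of Thompson sampling. Corollary~\ref{cor:ts} applies to the guarantees of any algorithm.

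The method of \citet{LS19} bounds the regret in each round by the decrease of a potential plus a constant $r$. In our notation, a concave $F\ge0$ with $\Gamma\le I_F+r$ certifies $V_n\le\sup F+nr$. Lemma~\ref{lem:potential}(b) and \eqref{eq:minimax} show that this method is complete.

\begin{corollary}
Every homogeneous problem has such a certificate with $\sup F+nr\le2\kappa V_n(\cH)$.
\end{corollary}

\subsection*{Finitely Many Experts}

Let $\cH=\{1,\dots,N\}$. Write $\cB_K$ for the set of vectors $0<B_1\le\dots\le B_N$ satisfying
\begin{equation}\label{eq:BK}
B_1\ge\sum_{j=2}^{\min\{K,N\}}\frac n{B_j}\mathbf 1\{B_j<n\}
\quad\text{and}\quad
B_j\ge\min\Big\{n,\ \frac{nK}{B_1}\log\frac jK\Big\}\text{ for all }j .
\end{equation}

\begin{theorem}\label{thm:finite}
Suppose that all advice is permitted, or that $N=K$ and expert $j$ always recommends arm $j$. Let $0<B_1\le\dots\le B_N$. If $B$ is achievable, then $200B\in\cB_K$. If $B\in\cB_K$, then $8B$ is achievable.
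\end{theorem}

When $N=K$ the second condition is empty. For vectors with entries below $n$, the first defines exactly the set of \citet{Lat15}. So his lower bound is tight in the adversarial setting too, and the logarithm in his adversarial upper bound can be removed.

Beyond the first $K$ experts, the cost of rank $j$ is only logarithmic in $j$. For constant $B$ and $N\ge2K$ we recover the rate $\min\{n,\sqrt{nK\log(N/K)}\}$ of \citet{Kal14} and \citet{CIM25}. For $M$ nested classes the theorem closes the gap of $\sqrt{M\log K}$ in the bounds of \citet{MZ21} for adaptive adversaries.

\subsection*{Two Arms}

Consider a homogeneous problem with $K=2$ and deterministic advice. Let $\cG_{x,a}$ be the members of $\cG$ that recommend arm $a$ under $x$. Put $S_0(\cG)=\mathbf 1\{\cG\ne\emptyset\}$ and
\[
S_m(\cG)=\max_x\big[S_{m-1}(\cG_{x,1})+S_{m-1}(\cG_{x,2})\big].
\]
This is the sequential shatter function: the largest number of paths that $\cG$ realises in a binary tree of contexts of depth $m$. The Littlestone dimension is the largest $d$ with $S_d=2^d$. The Sauer lemma for trees states that $S_m\le\sum_{i\le d}\binom mi$ \citep{BPS09,RST15}.

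\begin{theorem}\label{thm:two}
For every such class and every $n$,
\[
\tfrac1{14}\sqrt{n\log S_n(\cH)}\ \le\ V_n(\cH)\ \le\ 2\sqrt{n\log S_n(\cH)} .
\]
\end{theorem}

The upper bound is the usual covering argument. Under full information that argument loses a logarithm, which \citet{ABD21} removed. Under bandit feedback it is tight for every class. For example, suppose there are infinitely many contexts, each with one policy that recommends arm 2 there and nowhere else. Then $d=1$ and $S_n=n+1$. The regret has order $\sqrt n$ with full information and $\sqrt{n\log n}$ with bandit feedback.

With many arms one might expect the rate $\sqrt{nD}$ up to logarithms, where $D$ is the bandit Littlestone dimension \citep{DSBS15}. This is the optimal mistake bound of a deterministic learner that guesses the recommendations of an unknown expert and is told only whether it was right. The expectation is correct for two arms, but fails in general.

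\begin{proposition}\label{prop:BL}
For every $D\ge1$ there is a deterministic class with bandit Littlestone dimension at most $4D$ and $V_n\ge\frac1{20}\min\{n,D\sqrt n\}$ for all $n$.
\end{proposition}

\subsection*{The Price of a Favourite in an Arbitrary Class}

Consider a homogeneous problem and a vector $B\in[1,n]^\cH$ whose minimum $B_*$ is attained at $h_*$. Assume that under each advice $x$ the favourite $h_*$ recommends a single arm $a_*(x)$, to which every other expert gives probability $0$ or $1$. This holds for all deterministic classes. It also holds for randomised classes in which the favourite has an arm to itself. Let $\cH_b=\{h:B_h\le b\}$.

\begin{theorem}\label{thm:law}
Consider the condition
\begin{equation}\label{eq:law}
V_m(\cH_b)\le B_*+\frac{bm}n\qquad\text{for all }b\ge B_*\text{ and }1\le m\le n .
\end{equation}
If $B$ is achievable, then \eqref{eq:law} holds with its right side multiplied by $200\sqrt{\log(en)}$. If \eqref{eq:law} holds, then $C\log^2(en)\,B$ is achievable.
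\end{theorem}

Neither factor depends on $K$ or on the class. If $V_m(\cH_b)$ has order $\min\{m,\sqrt{Dm}\}$, then up to constants \eqref{eq:law} reads
\[
b\ge\min\{n,\ nD/B_*\}.
\]
For $k$ constant policies we have $D=k-1$, which gives the inequality $B_k\ge(k-1)n/B_1$ of \citet{Lat15}.

More generally, take \emph{any} two nested deterministic classes with such rates and $D_1\le D_2$. Keeping the smaller class at its minimax regret multiplies the regret of the larger by $\sqrt{D_2/D_1}$, up to logarithms, until that regret is linear. So the obstruction to model selection found by \citet{MZ21} is present in all these hierarchies.

\section{Lower Bounds}\label{sec:lower}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:main}]
We show by backward induction that $\kappa\ip{\rho,R^\pi}\ge W^t(\rho)$ for every strategy $\pi$ for rounds $t,\dots,n$. The left side is linear in $\rho$, hence concave. So it suffices to show that it dominates the right side of \eqref{eq:dp}.

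Fix $\rho$, $x$ and signals with $0\le\delta_a\le p_a$. Let $q$ be the law of the first action of $\pi$ when it is shown $x$. Put $\theta_a=p_a/q_a$ if $q_a>p_a$, and $\theta_a=1$ otherwise.

Draw a target $H\sim\rho$. The adversary shows $x$ and independently declares each arm $a$ \emph{live} with probability $\theta_a$. A live arm pays a Bernoulli reward with mean $(1+s^a_H)/2$, and every other arm pays $0$. Since $\sum_a(p_a-q_a)=0$, the expected regret against $H$ in this round is
\[
\frac12\sum_a\theta_a(p_a+\delta_a)-\frac12\sum_a\theta_aq_a
=\frac12\sum_a\big[\theta_a\delta_a+(1-\theta_a)(q_a-p_a)\big].
\]
If $q_a\le p_a$, the bracket equals $\delta_a$. If $p_a=0$, it is nonnegative and $\delta_a=0$. Otherwise it equals
\[
\theta_a\delta_a+p_a\frac{(1-\theta_a)^2}{\theta_a}
\ \ge\ \delta_a\Big(2\theta_a+\frac1{\theta_a}-2\Big)\ \ge\ (2\sqrt2-2)\,\delta_a .
\]
The expected regret in this round is therefore at least $\Gamma/\kappa$.

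After the round the learner continues with a strategy $\pi'$ determined by the action $A$ and its reward. The adversary knows both, so it can inflict further regret arbitrarily close to $R^{\pi'}_H$.

Let $\rho'$ be the law of $H$ given $A$, its reward and whether it was live. With probability $q_a\theta_a$ we have $A=a$ and the arm is live, in which case $\rho'=\rho(1\pm s^a)$ with a fair sign. If $A$ is not live, then $\rho'=\rho$. Hence
\[
\kappa\,\E R^{\pi'}_H=\kappa\,\E\ip{\rho',R^{\pi'}}
\overset{(a)}\ge W^{t+1}(\rho)-\sum_aq_a\theta_a\gap_{W^{t+1}}(\rho,s^a)
\overset{(b)}\ge W^{t+1}(\rho)-I_{W^{t+1}},
\]
where (a) is the induction hypothesis and (b) uses $q_a\theta_a\le p_a$. The expected total regret against $H$ is at most $\ip{\rho,R^\pi}$, so adding the two contributions completes the induction.
\end{proof}

From now on a lower bound needs only a run of the control problem. The basic run reveals one bit slowly. If $z_h\in\{0,1\}$ has mean $y$ under $\rho$, then the signal $\Delta(z_h-y)$ moves this mean by $\pm\Delta y(1-y)$.

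\begin{lemma}\label{lem:bit}
Let $\varepsilon\in(0,1]$ and $\Delta=\min\{1,\sqrt{d/(m\varepsilon)}\}$. Cut $m$ rounds into at most $d$ blocks of length at most $\lceil m/d\rceil$. Suppose $y_t=1/2$ at the start of each block. Within a block, given the past, suppose $y_t$ moves with probability at most $\varepsilon$, and that it moves by $\pm\Delta y_t(1-y_t)$ with a fair sign. Then
\[
\E\sum_{t=1}^m\varepsilon\Delta\,y_t(1-y_t)\ge\tfrac18\min\{m\varepsilon,\sqrt{md\varepsilon}\}.
\]
\end{lemma}

\begin{proof}
A move lowers $y(1-y)$ by $\Delta^2y^2(1-y)^2\le\Delta^2/16$ on average. Each round is preceded by at most $m/d$ rounds of its block. So $\E y_t(1-y_t)\ge\frac14-\frac{\varepsilon\Delta^2m}{16d}\ge\frac18$.
\end{proof}

Adding a copy of an expert, with the same entry of $B$, does not affect achievability. We use this twice below.

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:finite}]
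Add a copy $1'$ of expert 1. Take disjoint groups $\cG_1,\dots,\cG_k\subseteq\{1',2,\dots,N\}$, each indexed by $\{0,1\}^d$, and distinct arms $a_1,\dots,a_k$. Suppose that for each $\ell\le d$ there is a permitted deterministic advice $x^\ell$ under which $a_i$ is recommended exactly by the members of $\cG_i$ whose $\ell$th bit is $1$.

Spread mass $\varepsilon_i$ uniformly on $\cG_i$ and put the rest on expert 1. In block $\ell$ use $x^\ell$. On arm $a_i$ use the signal $\Delta_i(z_h-y_i)\mathbf 1\{h\in\cG_i\}$, where $z_h$ is the $\ell$th bit and $y_i$ is its current mean within $\cG_i$. Use zero signals on the other arms.

The masses of the groups never change, and the bits within a group stay independent. Arm $a_i$ has probability $\varepsilon_iy_i\le\varepsilon_i$ and gain $\varepsilon_i\Delta_iy_i(1-y_i)$. Put $\beta_i=\kappa\max_{h\in\cG_i}B_h$. Theorem~\ref{thm:main} and Lemma~\ref{lem:bit} give
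\[
\kappa B_1+\sum_i\varepsilon_i\beta_i\ge\frac18\sum_i\min\{n\varepsilon_i,\sqrt{nd\varepsilon_i}\}\qquad\text{whenever }\sum_i\varepsilon_i\le1 .
\]
Assume all $\beta_i\le n/64$, and take $\varepsilon_i=\theta nd/(64\beta_i)^2$ with $\theta\in(0,1]$. The right side is then at least $8\sum_i\varepsilon_i\beta_i$, so $\kappa B_1\ge7\sum_i\varepsilon_i\beta_i$. Since $\beta_i\ge\kappa B_1$, no such $\theta$ can give $\sum_i\varepsilon_i=1$. Thus $\theta=1$ is allowed, and
\begin{equation}\label{eq:groups}
B_1\ge\frac1{3500}\sum_{i=1}^k\frac{nd}{\max_{h\in\cG_i}B_h}
\qquad\text{if all these maxima are at most }n/200 .
\end{equation}

For the first condition in \eqref{eq:BK}, let expert $j\le K$ recommend arm $j$ and let all others recommend arm 1. Use $d=1$, the groups $\{1',2\},\{3,4\},\dots$ and the arms $a_i=2i$. Keep those $i$ with $2i\le\min\{K,N\}$ and $B_{2i}\le n/200$. Since $B_{2i+1}\ge B_{2i}$,
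\[
\sum_{j=2}^{\min\{K,N\}}\frac n{B_j}\mathbf 1\{200B_j<n\}\le7000B_1 .
\]

For the second condition, let $j>K$ and $200B_j<n$. From $\{1',2,\dots,j\}$ form $k=\lfloor K/2\rfloor\ge K/3$ groups with $d=\lfloor\log_2(2j/K)\rfloor\ge\log(j/K)$. Take $a_i=i+1$ and send all remaining recommendations to arm 1. Then \eqref{eq:groups} gives $B_1B_j\ge nK\log(j/K)/10500$. Both conditions hold for $200B$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:two}]
Write $w=w_n(\cH)$. By \eqref{eq:minimax} it suffices to prove $\log S_n\le33w^2/n$. This is clear if $w>n/4$, since $S_n\le2^n$. If $w=0$, then no two experts ever disagree and $S_n=1$.

Otherwise put $\gamma=1/\lfloor n/(2w)\rfloor$, so that $\gamma\le1/2$ and $2w/n\le\gamma\le3w/n$. Lemma~\ref{lem:potential}(b) gives a concave $G$ with $0\le G\le w$ and $\Gamma\le I_G+\gamma/2$.

Fix $x$, and let $\rho^a$ be supported on $\cH_{x,a}$ for $a=1,2$. Put $\phi(y)=G(y\rho^1+(1-y)\rho^2)$. For $y\in[\gamma,1-\gamma]$, consider the signal equal to $\gamma/y$ on $\cH_{x,1}$ and $-\gamma/(1-y)$ on $\cH_{x,2}$. It moves $y$ by $\pm\gamma$. Use it only on the less likely arm, with the sign that makes the gain equal to $\gamma$. This gives
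\[
\phi(y)-\frac{\phi(y+\gamma)+\phi(y-\gamma)}2\ge\frac\gamma{2\min\{y,1-y\}}\ge\frac\gamma{4y(1-y)} .
\]
For the binary entropy $\Ent$, the same difference is an average of two relative entropies, so it is at most $\gamma^2/(y(1-y))$. Therefore $4\gamma\phi-\Ent$ is concave on the grid $\{0,\gamma,\dots,1\}$. Let $E$ be the linear interpolation of $\Ent$ on this grid. Since $\phi$ is concave,
\[
4\gamma\big[\phi(y)-y\phi(1)-(1-y)\phi(0)\big]\ge E(y)\qquad\text{for all }y\in[0,1].
\]

We claim that $\Ent\le2E+\gamma^2$. By symmetry take $y\le1/2$, where $E$ is nondecreasing. If $y\ge\gamma$, there is a grid point in $[y/2,y]$, so $E(y)\ge\Ent(y)/2$. If $y<\gamma$, then
\[
\Ent(y)\le y\log(e/y)\le2y\log(1/\gamma)+\gamma^2\le2E(y)+\gamma^2 .
\]
This proves the claim, and hence
\begin{equation}\label{eq:ent}
\Ent(y)\le8\gamma\big[\phi(y)-y\phi(1)-(1-y)\phi(0)\big]+\gamma^2 .
\end{equation}

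We now show by induction on $m$ that every nonempty $\cG$ supports a $\rho$ with $\log S_m(\cG)\le8\gamma G(\rho)+m\gamma^2$. The case $m=0$ is clear. Let $x$ attain the maximum defining $S_m(\cG)$, and put $S^a=S_{m-1}(\cG_{x,a})$. If one $S^a$ is zero, the induction hypothesis applies directly. Otherwise put $y=S^1/(S^1+S^2)$, so that
\[
\log S_m(\cG)=y\log S^1+(1-y)\log S^2+\Ent(y).
\]
Take $\rho^1,\rho^2$ from the induction hypothesis, let $\rho=y\rho^1+(1-y)\rho^2$ and apply \eqref{eq:ent}. This completes the induction, and $\log S_n\le8\gamma w+n\gamma^2\le33w^2/n$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:BL}]
Take a tree of depth $D$ in which the children of each node are indexed by $z\in\{0,1\}^D$. The contexts are its internal nodes. An expert is a pair $(i,\ell)$ with $i\le D$ and $\ell$ a leaf. At node $v$ it recommends arm $(i,z_i)$ if $\ell$ descends from child $z$ of $v$, and arm $0$ if $\ell$ is not below $v$.

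A guesser keeps a node $u$ known to be above $\ell$, initially the root, and a candidate for $i$.
\begin{itemize}
\item At a node other than $u$ and its ancestors, it guesses $0$. A mistake moves $u$ down to that node.
\item At a proper ancestor of $u$, the candidate's recommendation is known and is guessed. A mistake eliminates the candidate.
\item At $u$ it tries the candidate's two arms in turn. Two mistakes eliminate the candidate.
\end{itemize}
The state changes fewer than $2D$ times, and each state sees at most two mistakes. So the dimension is at most $4D$.

For the regret, start from the uniform distribution and walk down the tree, spending one block at each level. On arm $(i,1)$ use the signal $\Delta(z_i-y_i)$ for \emph{all} experts, where $z$ indexes the child towards the expert's leaf and $y_i$ is the current mean of $z_i$. At the end of a block, split according to $z$ and move to that child.

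The first coordinate of the expert stays uniform and independent of the leaf, and the bits stay independent. So arm $(i,1)$ has probability $y_i/D$ and gain $\Delta y_i(1-y_i)/D$. Summing Lemma~\ref{lem:bit} over $i$, with $\varepsilon=1/D$ and $d=D$, gives $w_n\ge\frac18\min\{n,D\sqrt n\}$. Now use \eqref{eq:minimax}.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:law}]
Fix $b$ and $m$, and consider runs of length $m$ on $\cH_b$ from any starting distribution. Let $w'$ be the supremum of the expected gain when the signal on $a_*(x)$ must be zero. Let $w''$ be the supremum when all other signals must be zero. The effect of an omitted signal can be reproduced by a split in the next round, so
\[
w_m(\cH_b)\le w'+w''.
\]

We first compare $w''$ with $w'$. Merge all arms other than $a_*(x)$ into one. This gives a deterministic two-armed class. Let $d$ be the smaller of $m$ and its Littlestone dimension. A run counted by $w''$ is also a run for this class. By \eqref{eq:minimax}, the upper bound in Theorem~\ref{thm:two} and the Sauer lemma,
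\[
w''\le2\kappa\sqrt{md\log(em)} .
\]
If $d\ge1$, take a shattered tree of depth $d$ and the uniform distribution on one expert for each leaf. Spend one block at each level. On every arm other than $a_*(x)$ use the signal $\Delta(z_h-y)$, where $z_h=1-x_h(a_*(x))$ has mean $y$. At the end of the block, split according to $z_h$. Each round gains $\Delta y(1-y)$, so Lemma~\ref{lem:bit} with $\varepsilon=1$ gives
\begin{equation}\label{eq:tree}
w'\ge\tfrac18\sqrt{md} .
\end{equation}
It follows that $V_m(\cH_b)\le41\sqrt{\log(em)}\,w'$.

It remains to show $w'\le2\kappa(B_*+bm/n)$. Fix a run counted by $w'$, with nonnegative gains $\Gamma_1,\dots,\Gamma_m$, and write $\sigma$ for its state. Put $\varepsilon=m/n$. We build a run of length $n$ whose state has mass $1-\varepsilon$ on a new copy of $h_*$ and equals $\varepsilon\sigma$ on $\cH_b$. It uses the current advice and signals of the short run, extended by zero to the copy.

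The arm in step 3 can be generated as follows. With probability $\varepsilon$ there is a \emph{tick}, and the arm is drawn as in the short run. Otherwise the arm is $a_*(x)$ and the state does not move. The controller can sample the tick from its conditional law given the arm. It advances the short run only after a tick, and uses zero signals after $m$ ticks.

Each round gains $\varepsilon$ times the current gain of the short run, and $\varepsilon$ is also the conditional probability of a tick. The ticks are independent of the short run and their number $T$ is binomial with parameters $n$ and $\varepsilon$. So the expected total gain is
\[
\sum_{i=1}^m\mathbb P(T\ge i)\,\E\Gamma_i\ \ge\ \frac12\sum_{i=1}^m\E\Gamma_i ,
\]
because the integer mean $m$ of $T$ is also a median. The starting state has $\ip{\rho,B}\le B_*+\varepsilon b$. Theorem~\ref{thm:main} gives the claim, and $82\kappa<200$.
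\end{proof}

\section{Upper Bounds}\label{sec:upper}

\begin{lemma}\label{lem:ts}
In a Bayesian environment with $H\sim\rho$, the expected regret of Thompson sampling against $H$ is at most $W_n(\rho)$.
\end{lemma}

\begin{proof}
Condition on the history and on $x_t$, and let $\rho_t$ be the posterior of $H$. Put $s^a_h=\E[g_t(a)\mid H=h]-\E g_t(a)$, with all expectations conditional. Thompson sampling draws $A_t$ from $p$, independently of $(H,g_t)$. Its expected regret in the round is
\[
\sum_a\sum_h\rho_{t,h}\,x_{t,h}(a)\,\E[g_t(a)\mid H=h]-\sum_ap_a\E g_t(a)=\Gamma .
\]
By Lemma~\ref{lem:garble}, observing the reward lowers $W^{t+1}$ of the posterior by at least $I_{W^{t+1}}$ on average. By concavity, observing $x_{t+1}$ cannot raise it on average. So \eqref{eq:dp} gives $\Gamma\le W^t(\rho_t)-\E W^{t+1}(\rho_{t+1})$. Take expectations, sum over $t$ and use $\E W^1(\rho_1)\le W_n(\rho)$.
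\end{proof}

Together with the lower bound in Theorem~\ref{thm:main}, this proves Corollary~\ref{cor:ts}.

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:main}]
The learner can replace each observed reward by a Bernoulli variable with that mean. So it suffices to treat deterministic adversaries with binary rewards.

Fix finitely many pairs $(h,\text{adversary})$. Only finitely many histories can occur. Consider the finite game in which the learner chooses a deterministic strategy, nature chooses a pair, and the learner pays its regret against $h$ minus $B_h$. By Lemma~\ref{lem:ts} and $B\in\cB$, each mixture of pairs has a reply with payoff at most zero. By the minimax theorem, one randomised strategy has payoff at most zero against all these pairs.

A strategy assigns a distribution on the arms to each history, so the strategies form a compact product of simplices. Each pair imposes a closed constraint, since its regret is a polynomial in finitely many coordinates. Every finite family of constraints can be satisfied, so all of them can.
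\end{proof}

The next proof uses a potential that behaves like entropy at small masses and like a logarithmic barrier at large ones. A different combination of the two appears in \citet{BCL18}.

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:finite}]
Discard the experts with $B_j\ge n$, whose requests are met automatically. If at most one remains there is nothing to prove. So assume $N\ge2$ and $B_N<n$. Then $B_1B_2\ge n$. For $j\ge2$ define
\[
\lambda_j=\frac1{B_j}+\frac{B_1}{nK},\qquad
\eta_j=\lambda_j+\frac{\rho_jB_j}n,\qquad
f_j(z)=\frac1{\lambda_j}\int_0^z\log\Big(1+\frac{n\lambda_j}{uB_j}\Big)du .
\]
Let $\eta_1=B_2/n$ and $f_1(z)=z\log(1/z)/\eta_1$. Put $F(\rho)=\sum_jf_j(\rho_j)\ge0$ and $\beta=\ip{\rho,B}/n$.

We first show that $\Gamma\le I_F+4\beta$. Each $-f_j''$ is convex and $-f_j''(\rho_j)=1/(\rho_j\eta_j)$. Hence $\gap_F(\rho,s)\ge\sum_j\rho_js_j^2/(2\eta_j)$. For any numbers $c_a$ we have $\delta_a=\sum_j\rho_j(x_j(a)-c_a)s^a_j$. Omitting arms with $p_a=0$, the AM-GM inequality gives
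\begin{equation}\label{eq:amgm}
\Gamma-I_F\le\frac12\sum_j\eta_j\rho_j\sum_a\frac{(x_j(a)-c_a)^2}{p_a} .
\end{equation}
The numbers $u_j=\rho_j\sum_ax_j(a)^2/p_a$ satisfy $u_j\le1$ and $\sum_ju_j\le K$. By \eqref{eq:BK},
\[
\sum_{j\ge2}\eta_ju_j\le\sum_{j=2}^{\min\{K+1,N\}}\frac1{B_j}+\frac{B_1}n+\beta\le4\beta .
\]
If $\rho_1<1/2$, take $c_a=0$. Then $\eta_1\le2\beta$, so \eqref{eq:amgm} is at most $3\beta$. If $\rho_1\ge1/2$, take $c_a=x_1(a)$, which removes the term $j=1$. We have $(x_j(a)-x_1(a))^2\le x_j(a)^2+x_1(a)^2$ and $\sum_ax_1(a)^2/p_a\le2$. Also $\eta_j\le3\beta$ for $j\ge2$. So \eqref{eq:amgm} is at most $(4\beta+3\beta)/2\le4\beta$.

The state is a martingale, so Lemma~\ref{lem:potential}(a) gives $W_n(\rho)\le F(\rho)+4\ip{\rho,B}$.

It remains to bound $F$. We have $f_1\le n/B_2\le B_1$. For $j\ge2$, condition \eqref{eq:BK} gives $\lambda_jB_j\ge1+\max\{0,\log(j/K)\}$. Therefore
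\begin{align*}
f_j(z)-2B_jz&\le\int_0^\infty(f_j'(u)-2B_j)_+\,du
=\int_{2B_j}^\infty\frac{n\lambda_j\,dv}{B_j(e^{\lambda_jv}-1)}\\
&\le\frac{2n}{B_j}e^{-2\lambda_jB_j}
\le\frac{2n}{e^2B_j}\min\Big\{1,\frac{K^2}{j^2}\Big\}.
\end{align*}
The terms with $j\le K$ sum to at most $2B_1/e^2$. If $N>K$, the others sum to at most $2nK/(e^2B_K)\le4B_1/e^2$, because $B_1\ge(K-1)n/B_K$. So $F(\rho)\le2\ip{\rho,B}+2B_1\le4\ip{\rho,B}$. Hence $8B\in\cB$.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:two}]
We simulate the class with $S_n(\cH)$ virtual experts, in the manner of \citet{BPS09}. With $m$ rounds left, the past advice partitions $\cH$ into cells of experts that have always agreed. Each cell $\cG$ owns at least $S_m(\cG)$ virtual experts that have copied it so far. When $x$ arrives, the definition of $S_m$ lets us give $S_{m-1}(\cG_{x,a})$ of them to $\cG_{x,a}$ for both $a$, and these recommend arm $a$. Unassigned virtual experts recommend arm 1.

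Thus on every advice sequence each $h$ is copied by a virtual expert. Its identity may depend on the sequence, so we use the pathwise form of the Exp4 analysis \citep{ACFS02,BC12}.

Run exponential weights with rate $\eta$ on the virtual experts, and let $q_t$ be the resulting law of $A_t$. Use the loss estimates $\hat\ell_t(a)=(1-g_t(a))\mathbf 1\{A_t=a\}/q_t(a)$. On every path and for every $h$, the usual inequality for exponential weights gives
\[
\sum_t\big(1-g_t(A_t)\big)-\sum_t\ip{x_{t,h},\hat\ell_t}\le\frac{\log S_n}\eta+\frac\eta2\sum_t\frac1{q_t(A_t)} .
\]
The arm recommended by $h$ always has positive probability, so its estimate is unbiased. Taking expectations, the regret is at most $\log(S_n)/\eta+\eta n$. Choose $\eta=\sqrt{\log(S_n)/n}$. If $S_n=1$, follow the common advice.
\end{proof}

The last proof groups the experts by the size of their requests. It is a Bayesian counterpart of corralling with a logarithmic barrier \citep{ALNS17}. No stability assumption on the subclasses is needed, because Lemma~\ref{lem:potential}(b) supplies a suitable potential for each.

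\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:law}]
Put $b_j=2^jB_*$. Level $0$ consists of the experts that always agree with $h_*$. For $j\ge1$, level $j$ consists of the other experts with $b_j/2\le B_h<b_j$. Ignore empty levels, and let $L\le1+\log_2n$ be the number with $j\ge1$.

For such a level let $m_j=\lceil nB_*/b_j\rceil$. Since $b_j\le2n$ and $B_*\ge1$, condition \eqref{eq:law} gives $V_{m_j}(\cH_{b_j})\le4B_*$. So $w_{m_j}(\cH_{b_j})\le M$, where $M=10B_*$. Lemma~\ref{lem:potential}(b) gives a concave function $G_j$ on the distributions on level $j$ with
\begin{equation}\label{eq:Gj}
0\le G_j\le M,\qquad\Gamma\le I_{G_j}+10b_j/n .
\end{equation}
Level $j$ contains an expert that sometimes disagrees with $h_*$. So \eqref{eq:tree} gives $\sqrt{m_j}/8\le M$, and hence $B_*b_j\ge n/6400$.

Consider any run on $\cH$. Let $y_j$ be the current mass of level $j$, and $\sigma_j$ the conditional distribution on it. Let $\bar x_j$ and $\bar s^a_j$ be the averages of $x_h$ and $s^a_h$ under $\sigma_j$. Then $\tilde s^a_j=(s^a-\bar s^a_j)/2$ is a signal for $\sigma_j$, and
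\begin{equation}\label{eq:split}
\Gamma=\sum_a\sum_jy_j\,\bar x_j(a)\,\bar s^a_j+\sum_{j\ge1}2y_j\,\Gamma(\sigma_j,x,\tilde s_j).
\end{equation}

\emph{Between levels.} The masses $y$ follow a run in which the levels are the experts, with advice $\bar x$ and signals $\bar s$. Its gain is the first term of \eqref{eq:split}. Put $B'_j=80\sqrt{L+1}\,b_j$. Then $B'_0B'_j\ge n(L+1)$ for $j\ge1$. Since $K\log(i/K)\le i$ for every rank $i$, we have $B'\in\cB_K$. By Theorems~\ref{thm:finite} and~\ref{thm:main}, the expected total of the first term is at most $8\kappa\ip{y,B'}$, evaluated at the initial masses.

\emph{Within a level.} Fix $j\ge1$ and drop it from the notation. Define
\[
U(\rho)=y\,\big(M+G(\sigma)\big),\qquad F=6M\log(1+nU/M),
\]
with $U=0$ when $y=0$. The function $U$ is the perspective of a concave function, so $U$ and $F$ are concave. Also $U\le2My$ and $0\le F\le6M\log(1+2n)$.

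Given that the expert lies in this level, the signal $s^a$ reveals a Bernoulli variable with conditional mean $(1+s^a_h)/2$. Lemma~\ref{lem:garble} therefore gives $\gap_U(\rho,s^a)\ge y\gap_G(\sigma,\tilde s^a)$. For $y\ge1/n$ it follows that
\[
I_F\overset{(a)}\ge\frac{6M}{U+M/n}\,I_U
\ \ge\ \frac2y\,I_U
\overset{(b)}\ge2y\,I_G(\sigma,x,\tilde s)
\overset{(c)}\ge2y\,\Gamma(\sigma,x,\tilde s)-\frac{20by}n ,
\]
where (a) uses concavity of the logarithm, (b) uses $p_a\ge y\,\bar x(a)$, and (c) is \eqref{eq:Gj}. For $y<1/n$ we have $2y\,\Gamma(\sigma,x,\tilde s)\le2/n$.

By Lemma~\ref{lem:potential}(a) and the martingale property, the expected total contribution of level $j$ is at most $6M\log(1+2n)+2+20b_jy_j$, with $y_j$ its initial mass.

Finally, $\sum_jy_jb_j\le2\ip{\rho,B}$ and $1\le B_*\le\ip{\rho,B}$. Adding all contributions gives $W_n(\rho)\le C\log^2(en)\ip{\rho,B}$. Apply Theorem~\ref{thm:main}.
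\end{proof}

\section{Discussion}

Against an adaptive adversary, the achievable regret vectors of any class of experts are determined within a factor of $1+\sqrt2$ by the variation of a posterior under probability matching. An upper bound can be proved by exhibiting a concave function, and a lower bound by exhibiting a martingale. The high price of favouring an arm turns out to be one case of a trade-off that holds for every deterministic policy class.

The results have three limitations. First, the lower bounds use adaptivity, since the adversary responds to the learner's current distribution over arms. They do not determine the frontier of a general class for oblivious or stochastic rewards. Second, apart from Theorem~\ref{thm:two}, the strategies come from the minimax theorem and we make no claim about efficiency. Third, $W_n$ is a variational quantity, as sequential Rademacher complexity is. It would be interesting to find a combinatorial formula for it with many arms. Proposition~\ref{prop:BL} rules out the most natural candidate.

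\end{document}
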